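\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informal}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^{\ast}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}

\title{Tight Mistake Bounds for Self-Directed Linear Classification}
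\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-directed learner receives $n$ unlabeled points and predicts their labels one by one, in an order of its own choosing. Diakonikolas, Kontonis, Tzamos, and Zarifis (COLT 2023) showed that, for halfspaces in $\R^d$, $O(d\log\log n\,\log(1/\delta))$ mistakes suffice with probability $1-\delta$ when the points are uniform on the sphere. The corresponding lower bound was $\Omega(d)$.

We determine the optimal bound, for the sphere and for every isotropic log-concave distribution. We give a polynomial-time learner that makes $O(d\log\log(n/d)+\log(1/\delta))$ mistakes. We also prove that, for each such distribution and each $d\ge3$, every learner makes $\Omega(d\log\log(n/d))$ mistakes.

For an arbitrary dataset, we show that all but an $\eps$-fraction of the points can be labeled with $O(d\log(1/\eps)+d\log\log d)$ mistakes. The previous bound was quadratic in $d$, although its learner, unlike ours, runs in polynomial time. We show that $\Omega(d\log(1/\eps))$ mistakes are necessary, and that labeling all of an arbitrary dataset can require $\Omega(d\log(n/d))$ mistakes.
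\end{abstract}

\section{Introduction}

In the mistake-bound model of online learning \cite{Lit88}, a learner predicts the labels of a sequence of examples, sees each true label after predicting it, and pays for its errors. The sequence is usually chosen by an adversary. When the examples are available beforehand, however, the learner may be free to schedule them, and it can postpone an example until the others have made it predictable. Goldman and Sloan formalized this freedom as follows.

\begin{definition}[Self-Directed Learning \cite{GS94}]
The learner is given a set $X=\{\x_1,\dots,\x_n\}\subseteq\R^d$, labeled by an unknown function $f:\R^d\to\{\pm1\}$ that is fixed in advance and belongs to a known class. In each round the learner selects a point $\x\in X$ that it has not selected before, predicts its label, and is told $f(\x)$. A wrong prediction is a mistake.
\end{definition}

\begin{remark}[Perfect and Strong Learners]
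{\em Following \cite{DKTZ23}, we call a learner \textbf{perfect} if it makes a prediction on every point, and \textbf{strong} if, given $\eps>0$, it leaves at most $\eps n$ points without a prediction. Unless a failure probability is specified, a mistake bound must hold with probability $99\%$.}
\end{remark}

\paragraph{Online Linear Classification}
We study homogeneous halfspaces $f(\x)=\sgn(\ws\cdot\x)$, where $\ws$ is a unit vector. The halving algorithm labels any $n$ points, in any order, with $O(d\log(n/d))$ mistakes \cite{Lit88}. The logarithmic dependence on $n$ cannot be avoided under a random order, even when the points are uniform on the unit sphere $\mathbb S_d\subseteq\R^d$ \cite{DKTZ23}.

\paragraph{Known Bounds for Self-Directed Learners}
Diakonikolas, Kontonis, Tzamos, and Zarifis \cite{DKTZ23} showed that choosing the order helps. For uniform points on $\mathbb S_d$, they gave an efficient perfect learner that makes $O(d\log\log n\,\log(1/\delta))$ mistakes with probability $1-\delta$. For arbitrary points, they gave an efficient strong learner that makes $\widetilde O(d^2\log(d/(\eps\delta)))$ mistakes. To our knowledge, neither bound has been improved, and the best lower bound in both settings is $\Omega(d)$. Their first result uses the rotational symmetry of the sphere, and it leaves open whether any dependence on $n$ is needed.
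\begin{center}
\emph{How many mistakes must a self-directed learner for halfspaces make,\\ and how does the answer depend on the data?}
\end{center}

\subsection{Our Results and Techniques}

Our first result improves the bound of \cite{DKTZ23} for the sphere and extends it to all isotropic log-concave distributions. These include the standard Gaussian and the uniform distribution on any convex body in isotropic position.

\begin{informal}[Perfect Learner for Log-Concave Data]\label{inf:upper}
Given $n$ samples from $\mathbb S_d$ or from any isotropic log-concave distribution, a polynomial-time learner labels all of them with $O(d\log\log(n/d)+\log(1/\delta))$ mistakes, with probability $1-\delta$.
\end{informal}

For example, failure probability $e^{-d}$ now comes at no extra cost, whereas it costs a factor of $d$ in the earlier bound. We keep the principle of \cite{DKTZ23} that confident predictions should come first, but we measure confidence by volume in the version space instead of by margin. The main step is an isoperimetric argument showing that many points are both safe to predict and informative when the prediction is correct.

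Our second result shows that the doubly logarithmic term is necessary, with its full factor of $d$, for every one of these distributions.

\begin{informal}[Matching Lower Bound]\label{inf:lower}
Let $d\ge3$. Given $n$ samples from $\mathbb S_d$ or from any isotropic log-concave distribution, every perfect learner makes $\Omega(d\log\log(n/d))$ mistakes.
\end{informal}

The proof is by compression. A learner that gets much closer to the decision boundary while making few mistakes would yield an impossibly short description of $\ws$.

Our third result reduces the dependence on $d$ for arbitrary data from quadratic to nearly linear.

\begin{informal}[Strong Learner for Arbitrary Data]\label{inf:arb}
All but an $\eps$-fraction of any dataset can be labeled with $O(d\log(1/\eps)+d\log\log d)$ mistakes. For $d\ge3$, some datasets require $\Omega(d\log\min\{1/\eps,n/d\})$ mistakes.
\end{informal}

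Together with halving, this determines the optimal number of mistakes when $\eps\le1/\log d$. In particular, on worst-case data a perfect learner gains only a constant factor from choosing the order. Two questions remain open for arbitrary data. For constant $\eps$ our bounds differ by a factor of $\log\log d$. Also, our strong learner works with families of size exponential in $d$, so it does not improve on \cite{DKTZ23} among polynomial-time learners.

\subsection{Related Work}

Ben-David, Eiron, and Kushilevitz \cite{BEK95} constructed classes of VC dimension three with unbounded self-directed complexity. Our lower bound for arbitrary data exhibits the same phenomenon for halfspaces. Devulapalli and Hanneke \cite{DH24} characterized the optimal self-directed mistake bound by a combinatorial dimension, and linear separators are among their examples. The model has also been studied for regression \cite{KMT23} and with one-sided feedback \cite{DPR26}.

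Several of our tools have earlier sources. Version-space volume is the potential in \cite{MT94} and in the analysis of Query by Committee \cite{FSST97}. Obtaining a $\log\log n$ bound from increasingly unbalanced cuts is familiar from posted pricing \cite{KL03}. Using fresh batches to keep the data independent follows \cite{DKTZ23}. Balcan and Long \cite{BL13} gave tight passive learning bounds, as well as active learning bounds, under log-concave distributions.

Our strong learner uses reweighting in the style of Clarkson \cite{Cla95} and the container theorem of Braverman, Kol, Moran, and Saxena \cite{BKMS21}. Containers, or brackets, have been used in smoothed online learning \cite{HRS20} and in online learning with abstention \cite{Mon26}. A bound of $O(d\log(d/\eps))$ follows quickly from the container theorem. The additional step that replaces $\log d$ by $\log\log d$ is Lemma~\ref{lem:square}.

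Notation and the standard facts that we use are collected in Appendix~\ref{app:prelim}.

\section{Self-Directed Learning on Log-Concave Data}\label{sec:upper}

This section proves the following precise form of Informal Theorem~\ref{inf:upper}.

\begin{theorem}[Perfect Learner for Log-Concave Data]\label{thm:upper}
Let $d\ge2$, $n\ge16d$ and $\delta\in(0,1/2]$. Let $D$ be isotropic log-concave on $\R^d$ or uniform on $\mathbb S_d$. Fix $\ws$, and let $X$ consist of $n$ i.i.d.\ samples from $D$. With probability at least $1-\delta$, Algorithm~1 labels all of $X$ in $\poly(n,d)$ time and makes
\[
O\big(d\log\log(n/d)+\log(1/\delta)\big)
\]
mistakes. The algorithm does not need to know $D$.
\end{theorem}

The labels and the algorithm depend only on the directions of the points, so the spherical case is the same as the Gaussian case. We therefore assume that $D$ is isotropic log-concave.

\subsection{Roadmap of the Proof of Theorem~\ref{thm:upper}}

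The \emph{version space} $K$ is the cone of all $\w$ with $f(\x)\,\w\cdot\x\ge0$ for every point $\x$ labeled so far. Let $\gamma$ be the standard Gaussian measure and let $\mu_K$ be $\gamma$ conditioned on $K$. Define
\[
q_K(\x)=\pr_{\w\sim\mu_K}[\w\cdot\x<0],\qquad \theta(K)=\gamma(K)^{1/(d-1)}.
\]
Revealing the label of $\x$ multiplies $\gamma(K)$ by either $q_K(\x)$ or $1-q_K(\x)$. The quantity $\theta(K)$ plays the role of an angular radius, although $K$ need not be round.

\paragraph{A Budget of Volume}
Even when all the labels are known, $\theta(K)\gtrsim d/n$ (Lemma~\ref{lem:volume}). So once $\theta(K)\le Ad/n$, the potential $\log\gamma(K)$ can fall by only $O(d\log A)$ more. Suppose that we predict only when the minority label has probability $O(p)$, where $p=A^{-1/10}$. Each mistake then uses $\Omega(\log A)$ of this budget, so there are $O(d)$ mistakes.

\paragraph{Progress from Correct Predictions}
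We must also show that such cautious predictions shrink $K$. Proposition~\ref{prop:band} shows that a fresh point satisfies $p/2\le q_K(\x)\le p$ with probability $\Omega(p^4\theta(K))$, however elongated $K$ is. Each such point removes at least a $p/2$ fraction of the volume. There are enough of them to replace $A$ by $A^{9/10}$, and $O(\log\log(n/d))$ repetitions bring $A$ down to a constant.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: Self-Directed Learning on Log-Concave Data}

\smallskip
Let $A_0$ be a large universal constant, $k=d+\lceil\log(1/\delta)\rceil$ and $N=n/k$.
\begin{enumerate}\itemsep0.1em
\item If $N\le A_0$, predict arbitrarily on all points and stop.
\item Let $A_j=A_0^{(10/9)^j}$ and $p_j=A_j^{-1/10}$. Let $J$ be the least index with $A_J\ge N$.
\item Using indices only, choose disjoint sets $W,X_1,\dots,X_J\subseteq X$ with $|W|=\lceil k\log^2N\rceil$ and $|X_j|=\lceil np_j\rceil$. Set $K=\R^d$.
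\item Run \textsc{Scan}$(W,1/4)$.
\item For $j=J,J-1,\dots,1$, run \textsc{Scan}$(X_j,p_j)$. We call this phase $j$.
\item Run \textsc{Scan}$(X,1/4)$.
\end{enumerate}
\textsc{Scan}$(Y,p)$: for each unlabeled $\x\in Y$, in order of index:
\begin{enumerate}\itemsep0.1em
\item By sampling, compute an estimate $\hat q$ of $q_K(\x)$ with additive error $1/n$.
\item If $\min\{\hat q,1-\hat q\}>2p$, skip $\x$. Otherwise predict $+1$ if $\hat q\le1/2$ and $-1$ if not, and update $K$ with the true label.
\end{enumerate}}}
\end{center}

\subsection{Proof of Theorem~\ref{thm:upper}}

We write $\x^\perp$ for the component of $\x$ orthogonal to $\ws$.

\begin{lemma}[Volume of the Version Space]\label{lem:volume}
Let $K$ be the version space of a set $Y$ of $m\ge d$ i.i.d.\ samples from $D$. With probability at least $1-\delta$, we have $\gamma(K)\ge(d/m)^{d-1}e^{-Cd}\delta^2$.
\end{lemma}

\begin{proof}
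Let $\g$ be a standard Gaussian vector in $(\ws)^\perp$, with law $\gamma'$. For every $\x$, we have $|\g\cdot\x|\ge\|\x^\perp\|$ with probability at least $1/4$. For fixed $\g$, the event $|\ws\cdot\x|\le s|\g\cdot\x|$ is a planar double wedge of total angle at most $4s\|\g\|$. Fact~\ref{fact:lc}(a) therefore gives
\[
\pr_{\x}\big[|\ws\cdot\x|\le s\|\x^\perp\|\big]\le4\E_{\g}\pr_{\x}\big[|\ws\cdot\x|\le s|\g\cdot\x|\big]\le Cs\sqrt d .
\]
Put $\rho=d/m$ and $t(\x)=\sqrt d\,|\ws\cdot\x|/(\rho\|\x^\perp\|)$. Then $\pr[t(\x)\le t]\le C\rho t$ for all $t>0$. Let $\psi(t)$ be the probability that a standard normal variable lies in $[-t,t]$. The function $\psi^{-1/2}-1$ is decreasing and integrable on $(0,\infty)$, so $\E[\psi(t(\x))^{-1/2}]\le1+C\rho$.

Consider the set
\[
G=\{\g\in(\ws)^\perp:\ \rho|\g\cdot\x|\le\sqrt d\,|\ws\cdot\x|\text{ for all }\x\in Y\}.
\]
By Fact~\ref{fact:sidak}, $\gamma'(G)\ge\prod_{\x\in Y}\psi(t(\x))$. Hence $\E[\gamma'(G)^{-1/2}]\le(1+C\rho)^m\le e^{Cd}$. By Markov's inequality, $\gamma'(G)\ge e^{-2Cd}\delta^2$ with probability at least $1-\delta$.

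The cone $K$ contains $\lambda\ws+\rho\g$ for all $\lambda\ge\sqrt d$ and $\g\in G$. A standard normal variable exceeds $\sqrt d$ with probability at least $e^{-Cd}$, and $\gamma'(\rho G)\ge\rho^{d-1}\gamma'(G)$ because $\rho\le1$. Multiplying these bounds proves the lemma.
\end{proof}

\begin{proposition}[Safe and Informative Points]\label{prop:band}
There are universal constants $c_0,c_1>0$ with the following property. Let $p\in(0,1/4]$. Let $K$ be a convex cone with nonempty interior whose nonzero vectors all make an angle at most $\varphi=c_0/\log(1/p)$ with $\ws$. Then
\[
\pr_{\x\sim D}\big[p/2\le q_K(\x)\le p\big]\ge c_1p^4\,\theta(K).
\]
\end{proposition}

\begin{proof}
Write $q=q_K$ and $\theta=\theta(K)$, and let $\w\sim\mu_K$. This vector is log-concave. Since $K$ is a cone, $\|\w\|$ is distributed as the norm of a standard Gaussian and is independent of the direction of $\w$. Define
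\[
\mathbf S=\tfrac1d\E[\w\w^\top],\qquad \|\x\|_K=(\x^\top\mathbf S\x)^{1/2}.
\]
Then $\E_{\x\sim D}\|\x\|_K^2=\operatorname{tr}\mathbf S=1$. We will apply isoperimetry in this norm to the sets $L=\{q<p/2\}$ and $H=\{q>p\}$.

\emph{Step 1: $L$ and $H$ have constant probability.}
By Fact~\ref{fact:lc}(a), each of the events $\ws\cdot\x\ge1/20$ and $\ws\cdot\x\le-1/20$ has probability at least a constant $c_2>0$. Let $\sigma(\x)^2=\E_\w[(\w^\perp\cdot\x)^2]/d$. By isotropy, $\E_\x[\sigma(\x)^2]\le\varphi^2$. So $\sigma(\x)\le C\varphi$ outside a set of probability $c_2/2$.

Fix $\x$ with $|\ws\cdot\x|\ge1/20$ and $\sigma(\x)\le C\varphi$. If $\w\in K$ misclassifies $\x$ and $\|\w\|\ge\sqrt d/2$, then
\[
|\w^\perp\cdot\x|\ge(\w\cdot\ws)\,|\ws\cdot\x|\ge\sqrt d/80 .
\]
By Fact~\ref{fact:lc}(b), this has probability at most $e^{1-c/\varphi}$. The event $\|\w\|\ge\sqrt d/2$ has probability at least $1/2$ and is independent of misclassification. So $\w$ misclassifies $\x$ with probability at most $2e^{1-c/\varphi}$, which is less than $p/2$ when $c_0$ is small. Thus $\x\in L$ or $\x\in H$ according to the sign of $\ws\cdot\x$, and $D(L),D(H)\ge c_2/2$.

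\emph{Step 2: few points have small norm.}
We claim that $Z_r=\{\x:\|\x\|_K<r\}$ satisfies
\begin{equation}\label{eq:smallball}
D(Z_r)\le Cr^2/\theta .
\end{equation}
Since $\E\|\w\|^2=d$, the differential entropy of $\w$ equals $\log\gamma(K)+\frac d2\log(2\pi e)$. Gaussians maximize entropy for a given second-moment matrix, so $\det(d\,\mathbf S)\ge\gamma(K)^2$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbf S$, with orthonormal eigenvectors $\mathbf e_i$. As $\lambda_1\le1$, the AM--GM inequality gives
\[
\sum_{i\ge2}\lambda_i\ge\frac{d-1}{d}\Big(\frac{\gamma(K)^2}{d}\Big)^{1/(d-1)}\ge\frac{\theta^2}{4}.
\]
It follows that some $I\subseteq[d]$ has $(\sum_{i\in I}\lambda_i)(\sum_{i\notin I}\lambda_i)\ge\theta^2/8$. Indeed, take $I=\{1\}$ if $\lambda_1\ge1/2$, and otherwise take a prefix whose sum lies in $[1/4,3/4]$.

For independent random signs $\xi_i$, let $\bu=\sum_{i\in I}\xi_i\sqrt{\lambda_i}\,\mathbf e_i$ and $\bv=\sum_{i\notin I}\xi_i\sqrt{\lambda_i}\,\mathbf e_i$. The quantity $(\bu\cdot\x)^2+(\bv\cdot\x)^2$ has mean $\|\x\|_K^2$ over the signs. So for every $\x\in Z_r$, it is at most $2r^2$ with probability at least $1/2$. On the other hand, for fixed signs the vectors $\bu,\bv$ are orthogonal and $\|\bu\|\|\bv\|\ge\theta/\sqrt8$. By Fact~\ref{fact:lc}(a), the quantity is then at most $2r^2$ with probability at most $Cr^2/\theta$ over $\x\sim D$. Fubini's theorem gives \eqref{eq:smallball}.

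\emph{Step 3: outside $Z_r$, the sets $L$ and $H$ are far apart.}
Let $\x\notin Z_r$ and $\|\x-\x'\|_K\le s^2r$. By Fact~\ref{fact:lc}(b) and Markov's inequality,
\[
|q(\x)-q(\x')|\le\pr\big[|\w\cdot\x|\le sr\sqrt d\big]+\pr\big[|\w\cdot(\x-\x')|\ge sr\sqrt d\big]\le Cs+s .
\]
This is at most $p/2$ when $s$ is a small constant times $p$. So $L\setminus Z_r$ and $H\setminus Z_r$ are at distance at least $cp^2r$ in the norm $\|\cdot\|_K$.

\emph{Step 4: isoperimetry.}
Take $r=c_3p^2\theta$ for a small constant $c_3$. By \eqref{eq:smallball}, $D(Z_r)\le Cc_3^2p^4\theta\le c_2/4$. So $L\setminus Z_r$ and $H\setminus Z_r$ both have probability at least $c_2/4$. Applying Fact~\ref{fact:lc}(c) to the law of $\mathbf S^{1/2}\x$, we obtain
\[
\pr[p/2\le q(\x)\le p]\ge cp^2r-D(Z_r)\ge(cc_3-Cc_3^2)\,p^4\theta .
\]
Here $c$ and $C$ do not depend on $c_3$, so the coefficient is positive when $c_3$ is small enough.
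\end{proof}

\subsubsection{Putting Everything Together: Proof of Theorem~\ref{thm:upper}}

If $N\le A_0$, there are at most $n=O(k)$ mistakes. Assume that $N>A_0$. Then $A_J\le N^{10/9}$, so $p_j\ge N^{-1/9}\ge1/n$ for all $j\le J$. For large $A_0$, the sets of Step~3 fit inside $X$. A scan with $p=1/4$ skips nothing, so every point is eventually labeled.

We consider the following four events, each of which fails with probability at most $\delta/5$.
\begin{enumerate}\itemsep0.1em
\item[(i)] All estimates $\hat q$ have error at most $1/n$. Then every mistake in \textsc{Scan}$(Y,p)$ multiplies $\gamma(K)$ by at most $3p$.
\item[(ii)] After Step~4, $\log(1/\gamma(K))=O(d\log\log N+k)$. This follows from Lemma~\ref{lem:volume} applied to $W$, since $d\log(k/d)\le k$.
\item[(iii)] After Step~4, all vectors of $K$ are within angle $c_0/\log N$ of $\ws$. Indeed, Facts~\ref{fact:vc}(a) and~\ref{fact:lc}(a) bound this angle by $O(\log\log N/\log^2N)$.
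\item[(iv)] The version space of all of $X$ has measure at least $N^{-(d-1)}e^{-C_1k}$, for a constant $C_1$ that does not depend on $A_0$. This follows from Lemma~\ref{lem:volume}, since $(d/k)^{d-1}\ge e^{-k}$.
\end{enumerate}
Write $a(K)=N\theta(K)$. By (iv), for every $A\ge1$,
\begin{equation}\label{eq:budget}
\text{once $a(K)\le A$, the total further decrease of $\log\gamma(K)$ is at most $d\log A+C_1k$.}
\end{equation}

\paragraph{Progress in Each Phase}
Call a step of phase $j$ \emph{active} if the current $K$ satisfies the angle bound in (iii) and $a(K)>A_{j-1}=A_j^{9/10}$. Call the step \emph{good} if it is not active or if its point satisfies $p_j/2\le q_K(\x)\le p_j$. The point of a step is independent of everything the algorithm has done before that step. By Proposition~\ref{prop:band}, each step is therefore good with conditional probability at least $c_1p_j^4A_j^{9/10}/N$.

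There are at least $np_j$ steps, and $np_j\cdot c_1p_j^4A_j^{9/10}/N=c_1kA_j^{2/5}$. By Chernoff's bound, at least $c_1kA_j^{2/5}/2$ steps are good, except with probability $\exp(-c_1kA_j^{2/5}/8)$. For large $A_0$, these failure probabilities sum to at most $e^{-k}/5\le\delta/5$. Assume from now on that none of these failures occurs and that (i)--(iv) hold.

We claim that phase $j$ starts with $a(K)\le A_j$ and ends with $a(K)\le A_{j-1}$. Phase $J$ starts with $a(K)\le N\le A_J$. Suppose that phase $j$ starts with $a(K)\le A_j$ but ends with $a(K)>A_{j-1}$. Then all its steps are active. At each good step we have $\hat q\le2p_j$, so the point is predicted. Whatever its label, $\gamma(K)$ is multiplied by at most $1-p_j/2$. Hence $\log\gamma(K)$ falls by at least $c_1kA_j^{3/10}/4$ during the phase. For large $A_0$ this exceeds $d\log A_j+C_1k$, which contradicts \eqref{eq:budget}. The claim follows by induction.

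\paragraph{Counting Mistakes}
By (i) and (ii), Step~4 makes $O(d\log\log N+k)$ mistakes. By (i) and \eqref{eq:budget}, phase $j$ makes at most
\[
\frac{d\log A_j+C_1k}{\log(1/(3p_j))}=O\Big(d+\frac{k}{\log A_j}\Big)
\]
mistakes. Since $\log A_j$ grows geometrically, these bounds sum to $O(dJ+k)$, where $J=O(\log\log N)$. Step~6 starts with $a(K)\le A_0$, so it makes $O(k)$ mistakes. As $N\le n/d$, the total is as claimed.

\paragraph{Running Time}
Let $B$ be the unit ball. A uniform point of $K\cap B$ has the same distribution of directions as $\mu_K$. The volume of a convex body is at most its inradius times its surface area, and $K\cap B$ has surface area at most $d\,\mathrm{vol}(B)$. So $K\cap B$ contains a ball of radius $\gamma(K)/d$, which is at least $e^{-\poly(n)}$ by (iv). By Fact~\ref{fact:sample} and Hoeffding's inequality, each estimate takes time $\poly(n,d,\log(1/\delta))$. Finally, $\log(1/\delta)\le k\le n$. \qed

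\section{Self-Directed Learners Make $\Omega(d\log\log(n/d))$ Mistakes}\label{sec:lower}

We now make Informal Theorem~\ref{inf:lower} precise.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There are universal constants $c,C>0$ such that the following holds. Let $d\ge3$ and $n\ge Cd$, and let $D$ be isotropic log-concave on $\R^d$ or uniform on $\mathbb S_d$. Draw $X\sim D^n$ and, independently, a uniform $\ws\in\mathbb S_d$. Then every perfect learner, even a randomized one that knows $D$, makes at least $c\,d\log\log(n/d)$ mistakes with probability at least $99\%$.
\end{theorem}

A learner for the sphere yields a learner for Gaussian data by normalizing the points. So we again assume that $D$ is isotropic log-concave. By conditioning on its random bits, we also assume that the learner is deterministic.

\subsection{Roadmap of the Proof of Theorem~\ref{thm:lower}}

Put $\ell=d/n$ and $y_i=f(\x_i)$. Call $\x_i$ \emph{$a$-near} if $|\ws\cdot\x_i|\le a\ell$. About $ad$ points are $a$-near. Let $\tau(a)$ be the first round by which the learner has selected $2d$ points that are $a$-near, with $\tau(a)=\infty$ if there is no such round. We show that passing from scale $b^{40}$ to scale $b$ costs $\Omega(d)$ mistakes.

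\begin{proposition}[The Cost of One Scale]\label{prop:scale}
Let $b$ exceed a large universal constant, and suppose that $a=b^{40}\le n/d$. With probability at least $1-C/b$, the time $\tau(b)$ is finite and the learner makes at least $h=\lfloor(d-1)/2\rfloor$ mistakes in the rounds $(\tau(a),\tau(b)]$.
\end{proposition}

\paragraph{Replaying the Learner}
Suppose that we know $\ws$ to accuracy $a\ell/b$. Then we know essentially all labels except those of the $a$-near points. Up to time $\tau(a)$ the learner sees only $2d$ of those labels, so $O(d)$ bits suffice to replay it. From then until $\tau(b)$, it suffices to record which uncertain points were mispredicted. With fewer than $h$ mistakes, this takes about $\frac{d-1}2\log a$ bits.

\paragraph{Recovering the Target}
By time $\tau(b)$, the revealed labels include $2d$ constraints that are almost tight at $\ws$. Minimizing a suitable linear function over the version space then locates $\ws$ to accuracy $\poly(b)\,\ell$, and this function takes only $O(d\log b)$ bits to specify. But improving the accuracy this much requires about $(d-1)\log a$ bits, which is more than we have spent.

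\subsection{Proof of Theorem~\ref{thm:lower}}

In the next two lemmas, $a$ and $b$ are as in Proposition~\ref{prop:scale}, the vector $\ws$ is fixed, and the probability is over $X$.

\begin{lemma}[Near Points Are Well Spread]\label{lem:spread}
With probability at least $1-C/b$, the following hold.
\begin{enumerate}\itemsep0em
\item At least $2d$ points are $b$-near.
\item For every unit vector $\bu$, the sum of $|\bu\cdot\x_i|$ over all $b$-near points is at most $b^2d$.
\item For every unit vector $\bu\perp\ws$, the sum of $|\bu\cdot\x_i|$ over any $2d$ of the $b$-near points is at least $b^{-5}d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number of $b$-near points is binomial with mean at least $cbd$, by Fact~\ref{fact:lc}(a). Chebyshev's inequality gives Item~1.

Let $\tilde\x_i=\x_i$ if $\x_i$ is $b$-near, and let $\tilde\x_i=0$ otherwise. Apply Fact~\ref{fact:lc}(a) in a plane containing $\ws$ and a unit vector $\bu$. It shows that both $\E|\bu\cdot\tilde\x_i|$ and $\E(\bu\cdot\tilde\x_i)^2$ are at most $Cb\ell$. In particular, $\E\|\tilde\x_i\|^2\le Cb\ell d$. By symmetrization and contraction, with random signs $\xi_i$,
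\[
\E\sup_{\|\bu\|=1}\sum_i|\bu\cdot\tilde\x_i|\le Cb\ell n+2\E\Big\|\sum_i\xi_i\tilde\x_i\Big\|\le Cbd+C\sqrt b\,d .
\]
Markov's inequality gives Item~2.

For Item~3, put $\kappa=b^{-5}$. Fix a unit vector $\bu\perp\ws$ and a set $I$ of $2d$ indices. The pair $(\ws\cdot\x_i,\bu\cdot\x_i)$ has bounded density. So the probability that all points of $I$ are $b$-near and $\sum_{i\in I}|\bu\cdot\x_i|\le2d\kappa$ is at most
\[
(Cb\ell)^{2d}\,\frac{(4d\kappa)^{2d}}{(2d)!}\le(C'b\ell\kappa)^{2d}.
\]
There are at most $(e/(2\ell))^{2d}$ sets $I$, and the unit sphere of $(\ws)^\perp$ has a $b^{-7}$-net of size at most $(3b^7)^d$. A union bound over both gives failure probability $(C/b)^d\le C/b$. By Item~2, moving from a net point to an arbitrary $\bu$ changes the sum by at most $b^{-7}\cdot b^2d=d\kappa$. This proves Item~3.
\end{proof}

Put $r=a\ell/b$, so that $r\le1/b$. For a unit vector $\g$, define
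\[
U_\g=\{i:|\g\cdot\x_i|\le a\ell/2\},\qquad
\mathcal B_\g=\Big\{B\subseteq[n]:\sum_{i\in B}|\g\cdot\x_i|\le d\ell\Big\}.
\]
Neither depends on the labels. Call $\g$ \emph{regular} if $|U_\g|\le abd$ and $|\mathcal B_\g|\le be^{3d}$.

\begin{lemma}[A Coarse Guess Predicts the Far Points]\label{lem:coarse}
Fix a unit vector $\g$ with $\|\g-\ws\|\le r$. With probability at least $1-3/b$, the following hold.
\begin{enumerate}\itemsep0em
\item The vector $\g$ is regular.
\item The set $B=\{i\notin U_\g:\sgn(\g\cdot\x_i)\ne y_i\}$ belongs to $\mathcal B_\g$.
\item At most $d$ points of $U_\g$ are not $a$-near.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $\g\cdot\x_i$ is at most $1$, so $\E|U_\g|\le ad$. For the same reason,
\[
\E|\mathcal B_\g|\le e^d\,\E\prod_i\big(1+e^{-|\g\cdot\x_i|/\ell}\big)\le e^d(1+2\ell)^n\le e^{3d}.
\]
By Markov's inequality, Item~1 fails with probability at most $2/b$.

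Let $\Delta_i=|(\g-\ws)\cdot\x_i|$ and $F=\{i:\Delta_i\ge\max\{|\g\cdot\x_i|,a\ell/2\}\}$. The set $F$ contains $B$, and it contains every point of $U_\g$ that is not $a$-near. So Items~2 and~3 both follow if $\sum_{i\in F}\Delta_i\le d\ell$.

Let $\z$ be the projection of $\x_i$ onto a plane containing $\g$ and $\ws$. Then $\Delta_i\le r\|\z\|$. So $i\in F$ forces $\|\z\|\ge b/2$ and $|\g\cdot\z|\le r\|\z\|$. The latter condition defines a double wedge of total angle at most $2\pi r$. Integrating in polar coordinates and using Fact~\ref{fact:lc}(a),
\[
\E\sum_{i\in F}\Delta_i\le Cnr^2\int_{b/2}^\infty s^2e^{-s/C}\,ds\le C\,d\ell\,b^{78}e^{-cb}\le d\ell/b
\]
for large $b$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
Fix an $r$-net $\mathcal N$ of $\mathbb S_d$ with $|\mathcal N|\le(C/r)^{d-1}$. Fix also a $(b^{-5}d/4)$-net $\mathcal V$ of the ball of radius $b^2d$ with $|\mathcal V|\le(9b^7)^d$. We construct a short list of unit vectors from $X$ alone, and show that a learner with few mistakes forces $\ws$ to be close to this list.

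\emph{The list.}
A \emph{code} consists of:
\begin{itemize}\itemsep0em
\item a regular $\g\in\mathcal N$ and a set $B\in\mathcal B_\g$;
\item a binary string $\sigma_1$ of length at most $3d$;
\item a binary string $\sigma_2$ of length at most $abd$ with fewer than $h$ ones;
\item a vector $\hat\bv\in\mathcal V$.
\end{itemize}
To decode, simulate the learner on $X$. When it selects $i\notin U_\g$, answer $\sgn(\g\cdot\x_i)$, flipped if $i\in B$. When it selects $i\in U_\g$, answer with the next bit of $\sigma_1$. If $\sigma_1$ is used up, answer instead with the learner's own prediction, flipped if the next bit of $\sigma_2$ is one. Stop when a bit is needed and none is left, or when the learner finishes. Output a minimizer $\hat\w$ of $\hat\bv\cdot\w$ over the unit vectors $\w$ that satisfy $\|\w-\g\|\le r$ and $\hat y_i\,\w\cdot\x_i\ge0$ for all answers $\hat y_i$ given. Break ties lexicographically, and output nothing if no such vector exists.

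The string $\sigma_2$ is determined by the positions of its ones together with the position just after its end. Since $d/4\le h\le(d-1)/2$, it has at most $(e(abd+1)/h)^h\le(8e\,ab)^{(d-1)/2}$ possible values. Using $d\ge3$, the number of codes is at most
\begin{equation}\label{eq:codes}
\Big(\frac{Cb}{a\ell}\Big)^{d-1}\cdot be^{3d}\cdot2^{3d+1}\cdot(8e\,ab)^{(d-1)/2}\cdot(9b^7)^d
\le\Big(\frac{C'\,b^{12.5}}{\sqrt a\,\ell}\Big)^{d-1}.
\end{equation}

\emph{Few mistakes put $\ws$ near the list.}
Let $\g\in\mathcal N$ be nearest to $\ws$. This choice does not depend on $X$, so the conclusions of Lemmas~\ref{lem:spread} and~\ref{lem:coarse} hold with probability at least $1-C/b$. Assume that they do. Then $\tau(a)\le\tau(b)<\infty$. Assume also that there are fewer than $h$ mistakes in $(\tau(a),\tau(b)]$.

Take $B$ from Lemma~\ref{lem:coarse}. Let $\sigma_1$ list the labels of the points of $U_\g$ selected up to time $\tau(a)$. There are at most $2d+d$ of them. Let $\sigma_2$ indicate the mistakes among the points of $U_\g$ selected in $(\tau(a),\tau(b)]$. With these choices every simulated answer is correct, and the simulation runs at least through round $\tau(b)$. In particular, $\ws$ is feasible in the minimization.

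Let $I$ index the first $2d$ selected points that are $b$-near, and put $\bv=\sum_{i\in I}y_i\x_i$. Item~2 of Lemma~\ref{lem:spread} gives $\|\bv\|\le b^2d$. Complete the code with the point $\hat\bv\in\mathcal V$ nearest to $\bv$.

Write the output as $\hat\w=\alpha\ws+\bu$ with $\bu\perp\ws$. Since $\|\hat\w-\ws\|\le2r\le1$, we have $\alpha\in[0,1]$ and $\|\hat\w-\ws\|\le2\|\bu\|$. The vector $\hat\w$ satisfies the constraints indexed by $I$. So Item~3 of Lemma~\ref{lem:spread} gives
\[
\bv\cdot\hat\w=\sum_{i\in I}|\hat\w\cdot\x_i|\ge b^{-5}d\|\bu\|-2db\ell .
\]
Moreover, $\bv\cdot\ws\le2db\ell$, and $\hat\bv\cdot(\hat\w-\ws)\le0$ by minimality. Therefore
\[
b^{-5}d\|\bu\|-4db\ell\le\bv\cdot(\hat\w-\ws)\le(\bv-\hat\bv)\cdot(\hat\w-\ws)\le b^{-5}d\|\bu\|/2 .
\]
Hence $\|\bu\|\le8b^6\ell$ and $\|\hat\w-\ws\|\le16b^6\ell$.

\emph{This is unlikely.}
The list depends only on $X$, while $\ws$ is uniform and independent of $X$. A cap of radius $t$ has measure at most $(Ct)^{d-1}$. By \eqref{eq:codes}, the probability that $\ws$ is within $16b^6\ell$ of the list is at most
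\[
\big(Cb^{18.5}/\sqrt a\big)^{d-1}=(Cb^{-1.5})^{d-1}\le1/b .\qedhere
\]
\end{proof}

\subsubsection{Putting Everything Together: Proof of Theorem~\ref{thm:lower}}

Let $b_j=b_0^{40^j}$ for a large constant $b_0$, and let $J$ be the largest index with $b_J\le n/d$. When $n/d$ is large enough, $J=\Omega(\log\log(n/d))$. Apply Proposition~\ref{prop:scale} with $b=b_j$ for $0\le j<J$. The total failure probability is at most $\sum_jC/b_j\le1\%$. The $J$ intervals $(\tau(b_{j+1}),\tau(b_j)]$ are disjoint, and each contains at least $h\ge d/4$ mistakes. \qed

\section{Self-Directed Learning on Arbitrary Datasets}\label{sec:arb}

This section proves the upper bound in Informal Theorem~\ref{inf:arb}. The lower bound is Proposition~\ref{prop:arblower} in Appendix~\ref{app:arblower}.

\begin{theorem}[Strong Learner for Arbitrary Data]\label{thm:arb}
Let $d\ge3$ and $\eps,\delta\in(0,1/2]$. Let $X$ be any set of $n$ points in $\R^d$, labeled by a halfspace. There is a learner that, with probability at least $1-\delta$, labels at least $(1-\eps)n$ points and makes
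\[
O\big(d\log(1/\eps)+d\log\log d+\log(1/\delta)\big)
\]
mistakes. There is also a deterministic learner that labels at least $(1-\eps)n$ points and makes $O(d\log(d/\eps))$ mistakes.
\end{theorem}

\subsection{Roadmap of the Proof of Theorem~\ref{thm:arb}}

The learner first finds a halfspace $h$ with error $O(\eps^2)$ on $X$, and it predicts with $h$ from then on. It uses later mistakes only to decide which points to avoid. With $O(d)$ mistakes, it can set aside an $O(\sqrt\eta)$-fraction of the points so that the error on the rest falls from $\eta$ to $\eta^2$. After $O(\log\log d)$ repetitions, the error is below $1/d$. At that scale, containers for halfspaces are not much more numerous than ordinary covers. They allow the learner to finish with $O(d)$ further mistakes.

\subsection{Proof of Theorem~\ref{thm:arb}}

For $Y\subseteq X$, write $\nu(Y)=|Y|/n$. Both stages use the following scheme, with a parameter $\lambda\ge4$ and a nonempty family $\F$ of subsets of $X$. Every set starts with weight one. A point is \emph{suspect} if the sets containing it carry more than a $1/\lambda$ fraction of the total weight. An \emph{update} at a point that is not suspect multiplies the weight of each set containing that point by $\lambda$.

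\begin{lemma}[Reweighting]\label{lem:weights}
If $\nu(F)\le\beta$ for all $F\in\F$, then the set of suspect points always has measure at most $\lambda\beta$. If all but at most $k$ updates take place at points of a single $F\in\F$, then there are at most $2k+2\log|\F|/\log\lambda$ updates.
\end{lemma}

\begin{proof}
The first statement is Markov's inequality. For the second, an update at most doubles the total weight. After $M$ updates, we therefore have $\lambda^{M-k}\le2^M|\F|\le\lambda^{M/2}|\F|$.
\end{proof}

In the next two lemmas, the learner knows a set $Y\subseteq X$, a classifier $h$, and a number $\eta$ smaller than a suitable universal constant. We assume that the unknown set $E=\{\x\in Y:h(\x)\ne f(\x)\}$ satisfies $\nu(E)\le\eta$, and we put $\lambda=\eta^{-1/2}$.

\begin{lemma}[Squaring the Error]\label{lem:square}
For every integer $k\ge d$, there is a procedure that, with probability at least $1-\eta^{k/2}$, makes at most $22k$ mistakes and returns $Y'\subseteq Y$ with
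\[
\nu(Y\setminus Y')\le2\sqrt\eta\qquad\text{and}\qquad\nu(E\cap Y')\le\eta^2 .
\]
\end{lemma}

\begin{proof}
Consider the sets $\{\x\in Y:h(\x)\ne g(\x)\}$, where $g$ is a halfspace, and keep those of measure at most $\eta$. This family contains $E$ and has VC dimension at most $d$. By Fact~\ref{fact:vc}(b), it has a subfamily $\F$ of size at most $\eta^{-5d}$ that approximates each member to within $\eta^4$. Fix $F\in\F$ with $\nu(E\setminus F)\le\eta^4$.

Run the reweighting scheme for $T=\lceil k/\eta^3\rceil$ steps. At step $t$, let $A_t$ be the set of suspect points, and draw $\x$ uniformly from $X$. If $\x\in Y\setminus A_t$, obtain its label by predicting $h(\x)$, unless the label is already known, and update if $\x\in E$. At the end, return the set $Y'$ of points of $Y$ that were suspect in at most $T/2$ steps. Since $\nu(A_t)\le\sqrt\eta$ for all $t$, we have $\nu(Y\setminus Y')\le2\sqrt\eta$.

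Let $M$ be the number of updates, which bounds the number of mistakes. The probability that $k$ or more draws land in $E\setminus F$ is at most $(eT\eta^4/k)^k\le(2e\eta)^k$. Outside this event, Lemma~\ref{lem:weights} gives $M\le2k+20d\le22k$.

Given the past, step $t$ is an update with probability $\pi_t=\nu(E\setminus A_t)$. Since $1-\pi_t/2\le e^{-\pi_t/2}$, we have $\E[2^{-M}\exp(\sum_t\pi_t/2)]\le1$. Therefore
\[
\pr\Big[M\le22k\ \text{ and }\ \sum_t\pi_t\ge\frac{k}{2\eta}\Big]\le2^{22k}e^{-k/(4\eta)}.
\]
For small $\eta$, the two failure probabilities sum to at most $\eta^{k/2}$. Every point of $Y'$ lies outside $A_t$ in at least $T/2$ steps. So if neither failure occurs, then
\[
\nu(E\cap Y')\le\frac2T\sum_t\pi_t\le\frac{k}{\eta T}\le\eta^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Finishing with Containers]\label{lem:finish}
If $\eta\le1/d$, then a deterministic procedure labels all but $3\sqrt\eta\,n$ points of $Y$ with $O(d)$ mistakes.
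\end{lemma}

\begin{proof}
Take the family of $\eta$-containers given by Fact~\ref{fact:containers}. For each pair $(Q_+,Q_-)$ of containers, form the set
\[
F=\{\x\in Y\cap Q_+:h(\x)=-1\}\cup\{\x\in Y\cap Q_-:h(\x)=+1\}.
\]
Let $\F$ consist of those sets $F$ with $\nu(F)\le3\eta$. If $Q_+$ and $Q_-$ are the containers of the positive and the negative points of $f$, then $E\subseteq F$ and $\nu(F\setminus E)\le2\eta$. So some member of $\F$ contains $E$.

Run the reweighting scheme on $\F$. While $Y$ has an unlabeled point that is not suspect, predict its label with $h$, and update if this is a mistake. All updates take place in $E$. By Lemma~\ref{lem:weights} with $k=0$, their number is $O(d\log(d/\eta)/\log(1/\eta))=O(d)$. At the end, all unlabeled points of $Y$ are suspect, so their measure is at most $3\sqrt\eta$.
\end{proof}

\subsubsection{Putting Everything Together: Proof of Theorem~\ref{thm:arb}}

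Let $\eta_0=c\eps^2$ for a small constant $c$. Take the set $S\subseteq X$ given by Fact~\ref{fact:vc}(c) with parameter $\eta_0$, and label it by halving. By Sauer's lemma, this costs $O(d\log(1/\eta_0))$ mistakes. Let $h$ be any halfspace consistent with these labels. It errs on at most $\eta_0n$ points of $X$.

Put $\eta_{j+1}=\eta_j^2$, and let $J=O(\log\log d)$ be the least index with $\eta_J\le1/d$. Starting from $Y=X$, apply Lemma~\ref{lem:square} for $j=0,\dots,J-1$ with
\[
\eta=\eta_j,\qquad k=k_j=d+\Big\lceil\frac{2\log(1/\delta)}{\log(1/\eta_j)}\Big\rceil,
\]
replacing $Y$ by $Y'$ each time. Then apply Lemma~\ref{lem:finish} with $\eta=\eta_J$.

The failure probability is at most $\sum_j\delta\sqrt{\eta_j}\le\delta$. The fraction of points left unlabeled is at most $\sum_j3\sqrt{\eta_j}\le\eps$. Since $\log(1/\eta_j)$ doubles at each step, $\sum_{j<J}k_j=O(dJ+\log(1/\delta))$, which gives the stated mistake bound.

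For the deterministic learner, take $\eta_0=\min\{c\eps^2,1/d\}$. Then $J=0$, and no randomness is used. \qed

\appendix

\section{Preliminaries and Notation}\label{app:prelim}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\sgn(0)=1$. The letters $c,C,C'$ denote positive universal constants that may change between occurrences. A distribution is \emph{log-concave} if the logarithm of its density is concave, and \emph{isotropic} if it has mean zero and identity covariance. Linear images of log-concave vectors are log-concave. Running times count arithmetic operations on real numbers.

\begin{fact}[Log-Concave Distributions]\label{fact:lc}\leavevmode
\begin{enumerate}\itemsep0.1em
\item[(a)] {\em(\cite{LV07}; see \cite[Section~3]{BL13})} Every one- or two-dimensional marginal of an isotropic log-concave distribution has density at most $Ce^{-\|\z\|/C}$ everywhere, and at least $c$ when $\|\z\|\le1/9$. In one dimension the density is at most $1$. Consequently, a planar wedge of angle $\alpha$ with apex at the origin has probability $\Theta(\alpha)$.
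\item[(b)] {\em\cite{LV07,CW01}} Let $Z$ be a real log-concave variable, not necessarily centered, with $\E[Z^2]=\sigma^2>0$. Then $\pr[|Z|\ge t\sigma]\le e^{1-t}$ and $\pr[|Z|\le t\sigma]\le Ct$ for all $t>0$.
\item[(c)] {\em\cite{KLS95,LV07}} Let $P$ be log-concave with $\E_{\x\sim P}\|\x-\E\x\|\le1$. For every measurable partition $S_1,S_2,S_3$ of $\R^d$, we have $P(S_3)\ge c\operatorname{dist}(S_1,S_2)\,P(S_1)P(S_2)$.
\end{enumerate}
\end{fact}

\begin{fact}[\v{S}id\'ak's Inequality \cite{Sid67}]\label{fact:sidak}
For a standard Gaussian vector $\g$, vectors $\bu_i$ and numbers $t_i\ge0$, we have $\pr[|\g\cdot\bu_i|\le t_i\text{ for all }i]\ge\prod_i\pr[|\g\cdot\bu_i|\le t_i]$.
\end{fact}

\begin{fact}[Sampling \cite{DFK91,LV07}]\label{fact:sample}
Suppose that we have a separation oracle for a convex subset of the unit ball of $\R^d$ that contains a ball of radius $r$. Then we can sample within total variation distance $\zeta$ of the uniform distribution on this set in time $\poly(d,\log(1/r),1/\zeta)$.
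\end{fact}

\begin{fact}[VC Classes]\label{fact:vc}
Consider a class of VC dimension at most $d$, a distribution $\nu$ on its domain, and $\eta\in(0,1/2]$.
\begin{enumerate}\itemsep0.1em
\item[(a)] {\em\cite{BEHW89}} Given $m\ge2d$ i.i.d.\ labeled samples, with probability $1-\delta$ every consistent concept has error $O((d\log(m/d)+\log(1/\delta))/m)$.
\item[(b)] {\em\cite{Hau95}} There is a subclass of size at most $(C/\eta)^d$ such that every concept differs from one of its members on a set of measure at most $\eta$.
\item[(c)] {\em\cite{HW87,BEHW89}} There is a set $S$ of $O((d/\eta)\log(1/\eta))$ points in the support of $\nu$ such that any two concepts that agree on $S$ differ on a set of measure at most $\eta$.
\end{enumerate}
\end{fact}

\begin{fact}[{Containers for Halfspaces \cite[Theorem~2.6]{BKMS21}}]\label{fact:containers}
For every finite $X\subseteq\R^d$ and $\eta\in(0,1/2]$, there is a family of $(d/\eta)^{O(d)}$ subsets of $X$ with the following property. For every halfspace $H$, some member $Q$ satisfies $H\cap X\subseteq Q$ and $|Q\setminus H|\le\eta|X|$.
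\end{fact}

\section{Strong Learners Make $\Omega(d\log(1/\eps))$ Mistakes}\label{app:arblower}

\begin{proposition}[Lower Bound for Arbitrary Data]\label{prop:arblower}
Let $d\ge3$, $m=\lfloor d/3\rfloor$, $k\ge1$ and $n\ge m3^k$. There are a set of $n$ points in $\R^d$ and a distribution over halfspaces with the following property. For every learner, the probability that it labels at least $(1-3^{-k}/4)n$ points with fewer than $mk/12$ mistakes is at most $e^{-mk/48}$.
\end{proposition}

This probability is below $99\%$. For $\eps\le1/12$ and $n\ge2d$, choosing $k=\lfloor\log_3\min\{1/(4\eps),n/m\}\rfloor$ gives the lower bound in Informal Theorem~\ref{inf:arb}. For perfect learners, it gives $\Omega(d\log(n/d))$.

\begin{proof}
\emph{A planar configuration.}
We construct lines $L_s$ and points $P_t$ in the plane, indexed by strings $s,t\in\mathbb Z_3^k$, with the following property. Suppose that $s$ begins with a string $v$ followed by a digit $i$. Then $L_s$ strictly separates the points whose index begins with $v,i+1$ from those whose index begins with $v,i+2$.

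For $k=0$, take any line and any point. Given the configuration for $k$, rotate it so that no line is vertical, and apply the map $(\alpha,\beta)\mapsto(\zeta\alpha,\zeta^2\beta)$. This preserves the property. As $\zeta\to0$, all points tend to the origin and all lines tend to the horizontal axis. Place three rigid copies at the vertices of an equilateral triangle, with the horizontal axis of each along the median through its vertex. Let the first digit name the copy. Each median strictly separates the other two vertices, so the property holds for $k+1$ when $\zeta$ is small.

\emph{The dataset.}
Represent $P_t=(\alpha,\beta)$ by $\w_t=(\alpha,\beta,1)$, and represent $L_s$ by the coefficient vector $\x_s\in\R^3$ of its equation. Then $\sgn(\w_t\cdot\x_s)$ records the side of $L_s$ on which $P_t$ lies. Place a copy of the vectors $\x_s$ in each of $m$ disjoint blocks of three coordinates. Take $n$ distinct positive multiples of these $m3^k$ vectors, distributed as evenly as possible. The target equals $\w_t$ in each block, for a uniform string $t$ chosen independently for that block.

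\emph{The mistakes.}
We reveal the digits of the target strings only as they are needed. Suppose that the learner selects a multiple of $\x_s$ in some block and makes its prediction. While the revealed part of that block's string is a proper prefix of $s$, reveal one more digit, and call this a \emph{trial}. When this process stops, the revealed digits determine the label, by the separation property. So the unrevealed digits remain uniform.

Call a trial a \emph{success} if the new digit differs from the corresponding digit of $s$ and the resulting label differs from the prediction. By the separation property, exactly one of the three digits gives a success. So each trial succeeds with conditional probability $1/3$. A success ends the trials of its round, so distinct successes are distinct mistakes.

Each of the $m3^k$ vectors has at least $n/(2m3^k)$ multiples in the dataset. A learner that omits at most $3^{-k}n/4$ points therefore leaves at most $m/2$ of these vectors untouched. So in at least $m/2$ blocks it selects a multiple of $\x_t$, where $t$ is the target string of that block. Each such block has $k$ trials, which gives at least $mk/2$ trials in total. Pad the sequence of trials with independent ones if it is shorter than this. By Chernoff's bound, the first $\lceil mk/2\rceil$ trials contain fewer than $mk/12$ successes with probability at most $e^{-mk/48}$.
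\end{proof}

\end{document}
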